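# Softmax Transformers Simulate Turing Machines in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Hahn, Zetzsche and Lin proved that softmax Chain-of-Thought (CoT) transformers with one fixed relative positional encoding are Turing-complete. Their chains of thought are exponentially long, whereas hard attention needs only linearly many steps. We close this gap in the same model, using a different fixed encoding. Every multitape Turing machine is simulated by a single softmax transformer that needs $O(|w|+t)$ CoT steps when the machine halts on $w$ in $t$ steps. The vocabulary is finite, the weights are integers, and neither the depth nor the hidden constant depends on the machine. The length-generalization guarantee is retained, while Heaviside activations and length-dependent scaling of attention are no longer needed. The proof uses the exact arithmetic of the model. For the counting language C-RASP, we obtain a logarithmic overhead.

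## 1 Introduction

A transformer with Chain-of-Thought (CoT) spends one forward pass on each token it writes. Once a class of transformers is known to be Turing-complete, the next question is therefore: *how many tokens does one step of computation cost?* For hard attention, a constant number suffices (Pérez et al., 2021; Merrill & Sabharwal, 2024).

**Is softmax attention as fast as hard attention?** Jiang et al. (2025, Theorem 4.3) proved that every recursively enumerable language is accepted by a softmax CoT transformer with a fixed Relative Positional Encoding (RPE). They showed this by way of the counting language C-RASP, and deduced length-generalizable learnability. Their construction pads an input $w$ to length at least $2^{|w|}$ before it starts a counter machine. They left complexity-theoretic refinements open.

Later softmax constructions are much faster, but they change the model. They use an unbounded vocabulary (Kraus et al., 2026), a network that grows with a time bound (Brösamle & Eckstein, 2026), or feedback of hidden vectors in place of tokens (Yin & Gao, 2026).

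**Contributions.** Our main result (Theorem 4.1) is that none of these changes is necessary. There are one RPE and one constant $c$ such that every multitape Turing machine is simulated by a fixed softmax transformer within

$$256\max(|w|,t)+c$$

CoT steps, where $t$ is the running time on $w$. No bound on $t$ is needed in advance. The count can be lowered to $\varepsilon t+O(|w|)$ for any $\varepsilon>0$, and the CoT is length-generalizably learnable.

The transformer uses only ReLU activations, and the same weights work with or without the $\log n$ scaling of logits assumed by Jiang et al. Without scaling, every attention weight is within a constant factor of uniform.

A single head of this kind cannot concentrate on a tape cell, so we use cancellation instead. We store each stack as a sum in which the cell at address $h$ has weight proportional to $h^E$. The exponent $E$ exceeds the length of the sequence, so the top cell determines the sign of the sum. The main work is to compute these weights in constant depth, accurately enough that a pop cancels a push made at a different position.

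We also treat the C-RASP part of the theorem of Jiang et al. Adapting the simulation of Pippenger & Fischer (1979) reduces its overhead from exponential to logarithmic (Theorem 3.1).

**Organization.** Section 2 fixes the models. Section 3 covers the simpler C-RASP case, and Section 4, which does not depend on it, proves the main theorem. Section 5 discusses related work and limitations.

## 2 Models for CoT Transformers

### 2.1 Transformers and C-RASP

We write $[\,\cdot\,]$ for the 0/1 value of a condition. Intervals of positions are intervals of integers.

**Relative positional encodings.** As in Jiang et al. (2025), an RPE is a set $\mathfrak R$ of pairs of positions. We put $R_j=\{i\le j:(i,j)\in\mathfrak R\}$. The RPE is *polynomial-time* if $R_j$ can be computed in time polynomial in $j$.

**Softmax transformers.** We use their model SMAT[$\mathfrak R$], which is based on Huang et al. (2025). Tokens from a finite vocabulary are embedded as vectors $\mathbf v_1,\dots,\mathbf v_n$. At position $j$, an attention head outputs

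$$\frac{\sum_{i\le j}e^{\beta a_{ij}}\,\mathbf V\mathbf v_i}{\sum_{i\le j}e^{\beta a_{ij}}},\qquad a_{ij}=\langle\mathbf K\mathbf v_i,\mathbf Q\mathbf v_j\rangle+\lambda\,[i\in R_j].$$

We call $a_{ij}$ the *logit*. Each head either uses the RPE ($\lambda=1$) or ignores it ($\lambda=0$). A head whose logits are all zero is *uniform*.

A layer adds the outputs of its heads to $\mathbf v_j$, and then adds the output of a feedforward network with one hidden layer. The next token is the argmax of a linear function of the final vector at position $n$. Arithmetic is exact, and there is no layer normalization.

The *scale* $\beta=\beta(n)$ is shared by all positions in a forward pass of length $n$. Jiang et al. take $\beta=\log n$, and ordinary softmax has $\beta=1$. We call a scale *admissible* if $0<\beta(n)\le2\ln n$ for $n\ge2$, which covers both. Throughout, $b=e^\beta>1$.

**C-RASP.** Formulas of C-RASP[$\mathfrak R$] are built from the token predicates $Q_a$ using Boolean connectives and comparisons between sums of constants and counting terms. At position $j$, the term $\#[\varphi]$ counts the positions $i\le j$ that satisfy $\varphi$. The term $\#_{\mathfrak R}[\varphi]$ counts those in $R_j$.

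### 2.2 Chain-of-Thought

An input $w\in\Sigma^+$ is preceded by a start symbol $\vdash$, as in Huang et al. (2025). We put $\ell=|w|+1$. Each *CoT step* appends the predicted token, until an accepting or rejecting token appears. A CoT C-RASP makes its predictions by a finite list of rules $O_a\leftarrow\varphi$. It outputs the token of the first rule whose formula holds at the last position.

Turing machines are deterministic and have finitely many two-way infinite tapes. A CoT model *simulates $M$ within $f(|w|,t)$ steps* if the following holds for every $w$. If $M$ halts on $w$ after $t$ steps, the model stops with the same verdict after at most $f(|w|,t)$ CoT steps. If $M$ does not halt, neither does the model.

### 2.3 Learnability

The idealized learner of Huang et al. (2025), as adapted by Jiang et al. (2025, Section 2.3), sees the target CoTs up to length $N$. It considers the SMAT[$\mathfrak R$] with finite-precision weights that fit these data, and picks one that minimizes a regularizer up to an additive $1/N$.

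The regularizer controls depth, number of heads, weight precision, ranks and norms. Below any fixed value of it, only finitely many input-output maps occur (Huang et al., proof of Theorem 7). A fixed RPE does not affect this. We fix a scale and a tie-breaking rule, and recall their argument.

**Proposition 2.1.** *Suppose the target CoTs are generated by one SMAT[$\mathfrak R$] with integer weights. For all large $N$, the learned transformer generates the target CoT on every input.*

*Proof.* The target fits the data for every $N$. So the learned transformers have bounded regularizer and compute only finitely many maps. Each incorrect map among them errs at some finite length, and is never chosen once $N$ reaches that length. ∎

## 3 C-RASP Case

**Theorem 3.1.** *There is a polynomial-time RPE $\mathfrak R'$ such that every multitape Turing machine is simulated by a CoT C-RASP[$\mathfrak R'$] within $O(m\log m)$ steps, where $m=\max(|w|,t,2)$.*

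Formulas of C-RASP[$\mathfrak R'$] can be evaluated in polynomial time. Hence polynomially many CoT steps decide exactly the class P.

*Proof.* We arrange the circuit of Pippenger & Fischer (1979) so that its wiring does not depend on the machine $M$. Each gate has at most seven operands and a name from a fixed finite list. Only the finite set of gate values and the meaning of the names depend on $M$.

**The circuit.** A *column* holds, for each tape, a symbol and a flag for the head. The circuit $\mathrm{Run}_k$ receives a state and $3\cdot2^k$ columns, with every head in the middle third. It returns the state and columns $2^k$ steps later, leaving halting configurations unchanged.

$\mathrm{Run}_0$ consists of four gates. For $k>0$, cut the columns into six blocks of length $2^{k-1}$ and do the following twice.

1. Scan the columns, with one gate each, to find for every tape the index of the block containing its head.
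2. For every tape, copy that block and its two neighbours into $3\cdot2^{k-1}$ new columns. Each new column is one gate, which reads the tuple of indices and six candidates.
3. Apply $\mathrm{Run}_{k-1}$.
4. Copy the result back, with one gate per original column.

The heads lie in blocks 3–4 before the first repetition and in blocks 2–5 before the second, so the neighbours exist. The size satisfies $S_k=2S_{k-1}+O(2^k)$, and is therefore $O((k+1)2^k)$.

*Program $k$* consists of a gate named `begin`, gates for the initial state and columns, and $\mathrm{Run}_k$. The heads start in the first column of the middle third. The $p$-th column of that third reads position $p+1$ of the sequence, and puts it on the first tape if it is an input letter. All other cells are blank. In $2^k$ steps $M$ reads at most $2^k$ input letters, so the computed states are correct.

**The encoding.** Divide the positions into rounds of a sufficiently large constant length $\rho$. Leave the first round unused, and give one round to each gate of programs $0,1,2,\dots$ in order. Program $k$ then starts after position $2^k+1$ and ends by position $O((k+1)2^k)$.

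Each position of a round, except the last, is related to exactly one earlier position. Some of them spell the gate's name in binary, by pointing to position 1 or 2. The others point to the last positions of the operands' rounds, or to the position that an initial column reads. Unused pointers go to position 1.

**The rules.** The C-RASP writes dummy tokens until $\#[\top]=\rho\ell$, where $\ell$ is the count of tokens in $\Sigma\cup\{\vdash\}$. From then on, its tokens keep the position modulo $\rho$. Rules of the form

$$O_{x'}\leftarrow Q_x\wedge\#_{\mathfrak R'}[Q_y]=1$$

collect the gate's name and operand values. Starting from the first `begin` it sees, the C-RASP writes each gate's value into the last token of its round. It stops when a halting state is computed. This happens at the latest in the first program with $2^k\ge\max(\rho\ell,t)$. ∎

## 4 Softmax Case

We now remove the logarithmic factor by using more of softmax than its ability to count.

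**Theorem 4.1.** *There are a polynomial-time RPE $\mathfrak R$ and a constant $c$ with the following property. For every multitape Turing machine $M$, there is a CoT SMAT[$\mathfrak R$] that simulates $M$ within $256\max(|w|,t)+c$ steps. It has 78 layers, integer weights and only ReLU activations. The same weights work for every admissible scale and every tie-breaking rule.*

**Corollary 4.2.** *For every $M$ and $\varepsilon>0$, some CoT SMAT[$\mathfrak R$] simulates $M$ within $\varepsilon t+O(|w|)$ steps, and its CoT is length-generalizably learnable.*

*Proof.* By linear speed-up (Hartmanis & Stearns, 1965), there is an equivalent machine that halts within $\varepsilon t/256+O(|w|)$ steps whenever $M$ halts in $t$ steps. Apply Theorem 4.1 to it, and then Proposition 2.1. ∎

**Overview.** The CoT is divided into epochs of geometrically growing length, and each epoch restarts $M$. Phase I of an epoch writes a *library* of keys and values. By attending to the library, a head can raise a small number to a power $D\approx n^{1/16}$. Phase II composes this operation a constant number of times to obtain the stack weights, and runs $M$ at eight tokens per step.

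### 4.1 Controllers and probes

We describe the CoT by a finite *controller*. It has a state set $Q\supseteq\Sigma\cup\{\vdash\}$ and a transition function

$$\delta:Q\times\{\pm1\}^k\to Q\setminus(\Sigma\cup\{\vdash\}).$$

The CoT tokens are the pairs $(q,\mathbf s)\in Q\times\{\pm1\}^k$. Such a token stands for the state $\delta(q,\mathbf s)$, and it is accepting or rejecting when that state is. Tokens in $\Sigma\cup\{\vdash\}$ stand for themselves. Let $q_i$ be the state at position $i$.

A *label* is an integer-valued function of the state, and the embedding can supply any finite list of labels. A *register* is a coordinate of the vectors $\mathbf v_i$. The network computes $k$ registers $y_1,\dots,y_k$, called *probes*.

At the last position $n$, we give the token $(q,\mathbf s)$ the score $[q=q_n]+\sum_r s_ry_r$. All other tokens get score 0. Every maximizer then yields

$$q_{n+1}=\delta(q_n,\mathbf s),\qquad\text{with } s_r=\operatorname{sign}y_r\text{ whenever }y_r\ne0.$$

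Our controller consults only nonzero probes, so ties do not affect its states.

Two operations will be used repeatedly.

**Gating.** Heads take convex combinations and feedforward networks are continuous. So each register $z$ satisfies $|z|\le B$ for an integer $B$ that depends only on the weights computing it. For a 0/1 label $\kappa$,

$$\kappa z=\mathrm{ReLU}(z+B(\kappa-1))-\mathrm{ReLU}(-z+B(\kappa-1)).$$

Thus one feedforward network can multiply a register by a label with values in $\{-1,0,1\}$.

**Subtracting two heads.** Let $v$ be a register, and let $J$ be the set of positions $i\le j$ at which a given 0/1 label is 1. Suppose $|J|=|R_j|$. Then the heads with logits $[i\in R_j]$ and $[i\in J]$ have the same denominator. With values $v_i$, their difference is exactly

$$\frac{b-1}{(b-1)|R_j|+j}\Big(\sum_{i\in R_j}v_i-\sum_{i\in J}v_i\Big).\tag{1}$$

### 4.2 The relative positional encoding

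Let $T$ range over the powers of 4, and put

$$D=\lceil T^{1/16}\rceil,\qquad P=D^2,\qquad\Lambda=D^8,\qquad\mu=\operatorname{lcm}(1,\dots,P).$$

Since $D^{16}/T\to1$, there is a power of four $T_0$ such that every $T\ge T_0$ satisfies $D\ge7$ and

$$8+96D^{15}\le T/2,\qquad 2^D(4T)^{D+1}<2^{D^2},\tag{2}$$

$$2\ln(4T)\le\sqrt D/2,\qquad(4T)^De^{D^{3/2}}\le2^{D^2-1},\tag{3}$$

$$4D^{19}\,2^{-D^{19}}(4T)^{2D^{17}}\le1/T.\tag{4}$$

Nair (1982) proved that $\operatorname{lcm}(1,\dots,P)\ge2^P$ for $P\ge7$. Hence $\mu\ge2^{D^2}$. The following lemma lets us assemble very small numbers from simple fractions.

**Lemma 4.3.** *For every integer $x$ with $|x|<\mu$, one can find in time polynomial in $P$ integers $a_1,\dots,a_P$ with $|a_p|\le p$ and $\sum_p a_p/p=x/\mu$.*

*Proof.* The numbers $\mu/p$ for $p\le P$ have greatest common divisor 1. So the Euclidean algorithm writes $x/\mu$ as an integer combination of the fractions $1/p$. Reducing the coefficients gives $x/\mu=\sum_pa'_p/p-m$, with $0\le a'_p<p$ and $m\in\mathbb Z$. As $|x/\mu|<1$, we have $0\le m\le P$. Take $a_p=a'_p-p$ for $p\le m$, and $a_p=a'_p$ otherwise. ∎

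For $T\ge T_0$, *epoch $T$* is the interval $(T,4T]$. Its multiples of 8 are called *slots*. Every slot is assigned one of 15 *instructions*:

`begin`, `site`, `seed`, `bottom`, `load`, `step`, or `move`$(d,d')$ with $d,d'\in\{-1,0,1\}$.

The instruction `move`$(d,d')$ adds $d$ and $d'$ to two counters $K$ and $V$, which start at zero. Slot $T+8$ has the instruction `begin`. Slots not mentioned below have `move`$(0,0)$.

**The library.** List the triples $(s,p,a)$ with $0\le s\le D$, $1\le p\le P$ and $|a|\le p$. There are at most $4D^5$ of them. Starting after position $T+8$, give each triple three consecutive intervals of length $8D^{10}$. By (2), these all lie in $(T,3T/2]$.

The *site* of the triple is the first multiple $i$ of $8p\Lambda$ in its middle interval. It exists because $8p\Lambda\le8D^{10}$, and it has the instruction `site`. The slots of the first interval move the counters from zero to

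$$K=\frac{si}{\Lambda},\qquad V=\frac{ai}{p\Lambda}.\tag{5}$$

The slots of the third interval move them back to zero. This is possible because both targets are integers of absolute value at most $2DT/\Lambda\le2D^9$, and each interval contains $D^{10}$ slots.

**The work slots.** Slot $3T$ has the instruction `seed`. The slots $3T+8u$ with $1\le u\le T/8$ are the *work slots*. Their instructions are

- `bottom` for $u=1$,
- `load` for $2\le u\le T/16$,
- `step` for $T/16<u\le T/8$.

**The sets $R_j$.** These are empty except in the following three cases.

1. *Instructions.* The four bits that encode the instruction of a slot $j$ are placed at $j-5,\dots,j-2$. At such a position $i$, we set $R_i=\{1\}$ for the bit 1 and $R_i=\{2\}$ for the bit 0.

2. *Input.* For a `load` slot $j=3T+8u$, we set $R_{j-1}=\{T/16+2-u\}$. These pointers run from $T/16$ down to 2.

3. *Arithmetic.* Let $j\in[3T,4T]$ be a slot. For each $0\le s\le D$, use (2) and Lemma 4.3 to choose integers $a_{j,s,p}$ with $|a_{j,s,p}|\le p$ and
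$$\sum_{p=1}^P\frac{a_{j,s,p}}p=\frac{(-1)^{D-s}\binom Ds\,j^{D+1}}{\mu}.\tag{6}$$
Let $L_j$ consist of the sites of the $r=(D+1)P$ triples $(s,p,a_{j,s,p})$ in this epoch. We set
$$R_j=L_j\cup(j/2+r,\;j].$$

In the third case, $3T/2<j/2+r<3T$. Hence:

> **(∗)** $|R_j|=j/2$. The sites in $R_j$ are those of $L_j$. The only `seed` slot in $R_j$ is $3T$. The work slots in $R_j$ are those in $(3T,j]$.

This RPE is polynomial-time, and it depends on neither $M$ nor $\Sigma$.

### 4.3 The simulation

**Initial steps.** For $g\in\{2,16\}$, take the uniform average of the label

$$2-2g\,[q_i\in\Sigma\cup\{\vdash\}]+[q_i={\vdash}].$$

It equals $(2n-2g\ell+1)/n$. This probe is never zero, and it is positive exactly when $n\ge g\ell$. The controller therefore detects positions $2\ell$ and $16\ell$. After the first it keeps track of the position modulo 2, and after the second modulo 8.

The controller labels as *marked* the positions in $(\ell,2\ell]$ and the odd positions after $2\ell$. So for every even $j\ge2\ell$, exactly $j/2$ positions up to $j$ are marked.

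**Reading instructions.** With values $[q_i={\vdash}]$, subtract the uniform head from the head with logits $[i\in R_n]$. For $R_n=\{1\}$ and $R_n=\{2\}$, the results are respectively

$$\frac b{b-1+n}-\frac1n>0\qquad\text{and}\qquad\frac1{b-1+n}-\frac1n<0.$$

Thus the controller knows the instruction of every slot after $16\ell$ on reaching it. It ignores instructions until it meets `begin`. It therefore *executes* exactly the epochs with $T\ge\max(T_0,16\ell)$. In these epochs, the instruction and its parameters $d,d'$ are labels of the slot. Elsewhere these labels are zero.

**Reading the input.** Suppose $R_n=\{\pi\}$ with $\pi\ge2$. For each $a\in\Sigma$, apply (1) with $J=\{1\}$ and $v_i=2[q_i=a]+[q_i={\vdash}]$. The result is a positive multiple of $2[q_\pi=a]-1$. So at each `load` slot, the controller knows whether the position pointed to holds an input letter, and which one.

**Running the machine.** We represent each tape by two stacks, one for each side of the head. The scanned symbols and the state of $M$ are kept in the controller. The work slots act as follows.

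- `bottom` pushes a bottom marker onto every stack and resets the state and the scanned symbols. Whatever earlier epochs left below the marker is never touched again.
- `load` pushes the letter just read, if there is one, onto the right stack of the first tape. Since $\ell\le T/16$, this stack ends up holding $w$, with its first letter on top.
- The first `step` moves the first head onto that letter. Each later `step` performs one transition of $M$. A head moves by a push on one stack and a pop on the other. A bottom marker is read as a blank and is not popped.

Each slot applies at most one operation to each stack. The operation and the symbol pushed or popped are labels of the slot. The controller stops when $M$ does. All that it still needs is the top symbol of each stack.

**Proposition 4.4.** *A network of 78 layers computes a probe for each stack and each stack symbol $a$, with the following property. Let $n$ be a work slot of an executed epoch, and suppose that the labels up to $n$ are as specified. Then the probe at $n$ is positive if $a$ is on top after the operation at $n$, and negative otherwise.*

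*Proof of Theorem 4.1.* Every `step` slot is preceded by a work slot of the same epoch. By Proposition 4.4 and induction on the position, the controller has the correct top symbols at every `step`. So every executed epoch simulates $M$ correctly.

Suppose that $M$ halts after $t$ steps. Let $T$ be the least power of 4 with $T\ge\max(T_0,16\ell,16(t+1))$. This epoch has $T/16\ge t+1$ `step` slots, so the CoT stops by position

$$4T\le4T_0+256\,(\max(|w|,t)+1).$$

Take $c=4T_0+256$. The probes defined above fit into the first layer. All heads and gates, here and in the proof of Proposition 4.4, have integer weights that do not depend on $\beta$. ∎

It remains to prove Proposition 4.4. Fix a stack and a forward pass of length $n$, where $n$ is a work slot of the executed epoch $T$. **From now on, $j$ ranges over the slots in $[3T,n]$.** By (3), $\beta\le\sqrt D/2$. We put $\theta=(b-1)/(b+1)$. For positive $x$ and $y$, we write $x=y\,e^{\pm\epsilon}$ to mean $|\ln(x/y)|\le\epsilon$.

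### 4.4 Phase I: Computing powers from the library

The first layer takes uniform averages of the labels $d$ and $d'$, and gates them by the label `site`. Call the resulting registers $k_i$ and $\nu_i$. By (5), at the site of $(s,p,a)$ we have

$$k_i=\frac s\Lambda,\qquad\nu_i=\frac a{p\Lambda}.$$

Earlier executed libraries satisfy the same equations with their own parameters. At all other positions, $k_i=\nu_i=0$. In particular, $0\le k_i\le1$ everywhere.

Given a register with value $z$ at position $j$, let $\mathrm{Pow}_j(z)$ be the output of the head with logits $zk_i+[i\in R_j]$ and values $\nu_i$.

**Lemma 4.5.** *For $z>0$,*

$$\mathrm{Pow}_j(z)=\gamma\,(jz)^D\,e^{\pm\beta z},\qquad\text{where }\gamma=\frac{2\theta}{\mu\Lambda}\Big(\frac\beta\Lambda\Big)^D.$$

*Proof.* The numerator of the head is

$$\sum_{i\le j}\nu_ib^{zk_i}+(b-1)\sum_{i\in R_j}\nu_ib^{zk_i}.$$

Every executed library before $j$ is complete. Within one library, the sites of $(s,p,a)$ and $(s,p,-a)$ have equal keys and opposite values. So the first sum is zero.

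By (∗) and (6), the second term equals

$$\frac{(b-1)j^{D+1}}{\mu\Lambda}\sum_{s=0}^D(-1)^{D-s}\binom Ds b^{zs/\Lambda}=\frac{(b-1)j^{D+1}}{\mu\Lambda}\big(b^{z/\Lambda}-1\big)^D.$$

For $x>0$ we have $x\le e^x-1\le xe^x$. Since $D\le\Lambda$, the last factor is $(\beta z/\Lambda)^D$ times a number in $[1,e^{\beta z}]$.

Since $|R_j|=j/2$ and $0\le k_i\le1$, the denominator is $j(b+1)/2$ times a number in $[1,e^{\beta z}]$. Dividing gives the claim. ∎

The factor $j^{D+1}$ in (6) compensates for the averaging done by softmax. On an argument $x/j$, the main term is $\gamma x^D$, which does not depend on $j$.

### 4.5 Phase II: Reading the stacks

**Exact sums.** Let $v$ be a register that vanishes on the marked positions. Taking $J$ in (1) to be the marked positions up to $j$, we obtain

$$\mathrm{Sum}_j(v)=\frac{2\theta}j\sum_{i\in R_j}v_i.\tag{7}$$

The values of $v$ in earlier epochs cancel exactly, whatever they are.

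**Addresses.** We give the cell at height $h$ of the stack the *address* $h+1$, counting cells left by earlier epochs. Let the label $m_i$ be

- $1$ at the start symbol and at every slot that pushes,
- $-1$ two positions after every slot that pops,
- $0$ elsewhere.

This label vanishes on marked positions. Put $A_j=\sum_{i\le j}m_i$. Then $1\le A_j\le j$. If slot $j$ pushes or pops a cell, $A_j$ is the address of that cell.

**Multiplying by the address.** With values $m_i$, subtract the uniform head from the head with logits $z\,[i\text{ is unmarked}]$. As half of the positions up to $j$ are marked, the result is

$$\mathrm{Mul}_j(z)=\frac{A_jb^z}{(j/2)(b^z+1)}-\frac{A_j}j=\frac{A_j}j\tanh\frac{\beta z}2.$$

Let $\Phi_j=\mathrm{Pow}_j\circ\mathrm{Mul}_j$. Computing it takes two layers.

**Lemma 4.6.** *Let $\gamma'=\gamma(\beta/2)^D$. For $0<z\le1$,*

$$\Phi_j(z)=\gamma'(A_jz)^D\,e^{\pm D^{3/2}z}.$$

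*Moreover, both $\mathrm{Pow}_j(z)$ and $\Phi_j(z)$ lie in $(0,z^D/2]$.*

*Proof.* For $x>0$ we have $xe^{-2x}\le\tanh x\le x$. Therefore

$$\mathrm{Mul}_j(z)=\frac{\beta A_jz}{2j}\,e^{\pm\beta z}\qquad\text{and}\qquad0<\mathrm{Mul}_j(z)\le\frac{\beta z}2.$$

Lemma 4.5 gives the stated formula with error exponent $(D\beta+\beta^2/2)z\le D^{3/2}z$.

Both $\gamma$ and $\gamma'$ are at most $1/\mu\le2^{-D^2}$, and $A_j\le j\le4T$. So both outputs are at most $2^{-D^2}(4T)^De^{D^{3/2}}z^D$. By (3), this is at most $z^D/2$. ∎

The relative error of $\Phi_j$ is proportional to its argument. We therefore first produce one very small number, and then start every slot's computation from that same number.

**Lemma 4.7.** *The first 77 layers compute a register $G$ such that*

$$|G_j-C\,A_j^E|\le C/T.$$

*Here $E=D+D^2+\dots+D^{17}$, and $C>0$ does not depend on $j$.*

*Proof.* Apply $\Phi$ twenty times to the constant 1, and gate the result by the label `seed`. By Lemma 4.6, the value $\sigma$ at slot $3T$ satisfies

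$$0<\sigma\le2^{-D^{19}}.$$

The gated register vanishes on marked positions. By (7) and (∗), applying $\mathrm{Sum}_j$ to it gives exactly $2\theta\sigma/j$. Now compute

$$z_0=\mathrm{Pow}_j(2\theta\sigma/j),\qquad z_{k+1}=\Phi_j(z_k),\qquad G_j=z_{17}.$$

Together with the first layer, this takes $1+40+1+1+34=77$ layers. The arguments of $\mathrm{Pow}$ and $\mathrm{Mul}$ enter their heads only as queries, so their values at other positions play no role at $j$.

By Lemma 4.6, all $z_k$ lie in $(0,\sigma]$. By Lemmas 4.5 and 4.6 and induction on $k$, we have $z_k=C_kA_j^{E_k}e^{\pm\epsilon_k}$, where

$$\begin{aligned}C_0&=\gamma(2\theta\sigma)^D,&E_0&=0,&\epsilon_0&=D^2\sigma,\\C_{k+1}&=\gamma'C_k^D,&E_{k+1}&=D(E_k+1),&\epsilon_{k+1}&=D\epsilon_k+D^2\sigma.\end{aligned}$$

The number $C=C_{17}$ is positive and independent of $j$. Also $E_{17}=E\le2D^{17}$ and $\epsilon_{17}\le2D^{19}\sigma\le1$. Using $|e^x-1|\le2|x|$ for $|x|\le1$, and then (4), we get

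$$|G_j-CA_j^E|\le C\cdot4D^{19}\,2^{-D^{19}}(4T)^{2D^{17}}\le C/T.\qquad∎$$

*Proof of Proposition 4.4.* Let $\chi(y)=1$ if $y=a$, and $\chi(y)=-1$ otherwise. Let the label $\omega_i$ be $\chi(y)$ at a slot that pushes $y$, be $-\chi(y)$ at a slot that pops $y$, and be zero elsewhere. The feedforward network of layer 77 forms $\omega_iG_i$ by gating. Layer 78 computes the probe $\mathrm{Sum}_n(\omega G)$.

By (7) and (∗), the probe is a positive multiple of

$$S=\sum_{\text{work slots }j\in(3T,n]}\omega_jG_j.$$

There are at most $T/8$ terms. By Lemma 4.7, replacing each $G_j$ by $CA_j^E$ changes $S$ by at most $C/8$.

After this replacement, every pop cancels the push that created its cell. That push belongs to the same epoch, because the bottom marker is never popped. The remaining terms belong to the cells now on the stack, from this epoch's marker at address $h_0$ to the top at address $h_1$. If $y_h$ is the symbol at address $h$, then

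$$\Big|S-C\sum_{h=h_0}^{h_1}\chi(y_h)\,h^E\Big|\le C/8.$$

Since $E\ge D^{17}\ge DT$, every address $h\le4T$ satisfies

$$\Big(\frac{h-1}h\Big)^E\le e^{-E/(4T)}\le e^{-D/4}\le\frac13.$$

Hence the powers $h^E$ of the cells below the top sum to at most $h_1^E/2$. It follows that

$$\chi(y_{h_1})\,S\ge C\big(h_1^E/2-1/8\big)>0.$$

So the sign of the probe is $\chi(y_{h_1})$, as required. ∎

**Example.** Suppose the marker has address 2. We push $a$, push $a$ again, pop, and push $a'\ne a$. Up to the error above, the sum for the symbol $a$ is

$$C\,(-2^E+3^E+4^E-4^E-4^E).$$

After the pop, the partial sum is $C(3^E-2^E)>0$, so $a$ is on top. The last push makes the sum negative.

## 5 Concluding remarks

**Related work.** The closest result is that of Jiang et al. (2025), whose model we use. The table compares simulations of $t\ge|w|$ machine steps.

| Work | CoT steps | Setting |
|---|---|---|
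| Merrill & Sabharwal (2024) | $O(t)$ | hard attention |
| Jiang et al. (2025) | at least exponential in the input length | fixed softmax transformer, fixed RPE |
| Kraus et al. (2026) | $O(t)$ | unbounded vocabulary, annotated input |
| Brösamle & Eckstein (2026) | $O(t)$ | low precision; depth and width grow with a time bound |
| Yin & Gao (2026) | $t$ after loading the input | hidden-vector feedback, one-tape machines |
| Theorem 4.1 | $O(t)$ | fixed softmax transformer, fixed RPE |

Softmax can also imitate hard attention by lowering the temperature (Yang et al., 2024). For the construction of Merrill & Sabharwal, this calls for a scale polynomial in the length, as Brösamle & Eckstein point out. Theorem 4.1 works at scale 1. The $\mathrm{TC}^0$ barrier of Kraus et al. concerns C-RASP with periodic and local positional predicates, and does not apply to our encodings.

Several ingredients have precedents:

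- Storing a stack in one real number goes back to Siegelmann & Sontag (1995). They, like Yin & Gao, feed that number back at each step. Here it is rebuilt from discrete tokens in constant depth.
- Reading counters from the CoT by uniform attention is used by Merrill & Sabharwal and by Jiang et al.
- Logging updates so that obsolete ones cancel is related to the value-change encoding of Kraus et al.
- Obtaining monomials from finite differences is classical in the approximation theory of neural networks (Leshno et al., 1993).
- Lemma 4.3 is a form of Chinese remaindering, a standard tool for shallow arithmetic (Beame et al., 1986).

**Future work.** Theorem 4.1 takes signs of exponentially small numbers, so it relies on the exact arithmetic of the model. We do not know whether constant overhead is possible at logarithmic precision, or within C-RASP. Like the RPE of Jiang et al., ours is designed for the proof and is not translation-invariant. It would be interesting to obtain the linear bound with an encoding used in practice. Finally, the learning guarantee concerns an idealized learner, and we make no claim about gradient descent.
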